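# Dichotomies for the Core of Hedonic Games with Few Preference Intensities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hedonic games in which agents compare coalitions by a common rule that depends only on their numbers of friends and enemies. We prove a dichotomy for all rules that are *monotone* (friends help and enemies hurt) and *wary* (in a large, mostly friendly coalition, poly$(r)$ enemies outweigh $r$ further friends). If no number of friends makes a coalition with one enemy better than being alone, the core is never empty. Otherwise the core can be empty, and for efficiently computable rules it is $\Sigma_2^p$-complete to decide whether it is non-empty, even when friendship is mutual. Consequently, among monotone rules with diminishing returns, appreciation of friends and aversion to enemies are essentially the only ones that guarantee a non-empty core. The same construction classifies additively separable and fractional hedonic games over every set of rational valuations, for five notions of group stability. Either a stable outcome exists for trivial reasons, or its existence is $\Sigma_2^p$-complete. In particular, symmetric valuations $\pm1$ already give the full complexity.

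## 1 Introduction

In a hedonic game, agents split into coalitions, and each agent cares only about the members of her own coalition [Drèze and Greenberg, 1980; Banerjee et al., 2001; Bogomolnaia and Jackson, 2002]. An outcome is in the *core* if no group would rather leave and form a coalition by itself. The core may be empty. One would therefore like to know which kinds of preferences rule this out, and how hard it is to recognize stable games for the remaining kinds.

Peters and Elkind [2015] showed that NP-hardness of the latter problem follows from a few mild conditions on preferences. Their conditions require that agents can rank their friends freely. They suggested that the problem might become easy when only a few *preference intensities* are available. They also asked whether a general approach of their kind could establish $\Sigma_2^p$-hardness of existence and coNP-hardness of verification.

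The smallest interesting number of intensities is two, so that every other agent is a friend or an enemy. The known results for this case point in both directions. Dimitrov et al. [2006] proved that the core is non-empty if agents give absolute priority to having many friends, and also if they give absolute priority to having few enemies. If agents instead maximize the fraction of friends, core existence is $\Sigma_2^p$-complete [Aziz et al., 2019]. To our knowledge, the complexity was unknown even for agents who maximize the number of friends minus the number of enemies.

We locate the boundary exactly for all rules that are *monotone* and *wary*. The second condition says, roughly, that a few additional friends cannot compensate for a great many enemies. Among these rules, the outcome depends on a single question:

> Is there a coalition with one enemy, and any number of friends, that is better than being alone?

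If not, the core is always non-empty. If so, the core can be empty, and core existence is $\Sigma_2^p$-complete whenever the rule can be evaluated efficiently.

We draw two consequences. First, we obtain a converse to the theorems of Dimitrov et al.: under monotonicity and diminishing returns, their two domains are the only ones that guarantee a non-empty core, up to the ranking of unacceptable coalitions. Second, we determine the complexity of group stability in additively separable and fractional games for *every* set of rational valuations. In these two models, restricting the intensities helps only when it lets all agents have a favorite coalition at once. Table 1 gives an overview. In every hard case, verifying a given partition is coNP-complete.

| Games with symmetric relations | CR | SCR, SIS | SNS, SSNS |
|---|---|---|---|
| Monotone, wary, not tolerant | + | | |
| Monotone, wary, tolerant | $\Sigma_2^p$ | $\Sigma_2^p$ | |
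| Eventually monotone, wary, forgiving | $\Sigma_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ |
| Additive, any two values of opposite sign | $\Sigma_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ |
| Fractional, any two values, the larger positive | $\Sigma_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ |

*Table 1: Existence of stable outcomes, for efficient rules and rational values. The entry + means that one always exists, and $\Sigma_2^p$ denotes completeness. We make no claim about blank entries. Terms are defined in Sections 2 and 3.*

Earlier $\Sigma_2^p$-hardness results concern individual classes of games, and we compare them with ours in Section 6. Closest in spirit is the work of Ducoffe et al. [2012]. For symmetric additive games with fixed sets of weights, they obtain a "trivial or NP-hard" alternative for deviations by a bounded number of agents. Brandt et al. [2022] study single-agent deviations under restricted valuations, and Zech and Bullinger [2026] prove meta-theorems for the dynamics of such deviations. Chen et al. [2023] give a detailed complexity analysis of games with friends, enemies and neutrals.

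## 2 Preliminaries

A *hedonic game* consists of a finite set $N$ of agents, each with a complete and transitive preference over the coalitions that contain her. An outcome is a partition $\pi$ of $N$, and $\pi(x)$ denotes the coalition of agent $x$.

A non-empty coalition *blocks* $\pi$ if all its members strictly prefer it to their coalitions in $\pi$. It *weakly blocks* $\pi$ if all members weakly prefer it and one does so strictly. The partition is in the *core* (CR) if nothing blocks it, and in the *strict core* (SCR) if nothing weakly blocks it.

Three further concepts are due to Karakaya [2011] and Aziz and Brandl [2012]. A non-empty set $\Delta$ of agents can *reach* $\pi'$ from $\pi$ if any two agents outside $\Delta$ are together in $\pi'$ exactly when they are together in $\pi$.

- *Strong Nash stability* (SNS) forbids such a move if it makes all of $\Delta$ strictly better off.
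- *Strict strong Nash stability* (SSNS) forbids it if it makes all of $\Delta$ weakly better off and one member strictly better off.
- *Strong individual stability* (SIS) forbids it if it makes all of $\Delta$ strictly better off and harms nobody in their new coalitions.

We have
$$\text{SSNS}\Rightarrow\text{SNS}\Rightarrow\text{SIS}\Rightarrow\text{CR}\qquad\text{and}\qquad\text{SSNS}\Rightarrow\text{SCR}\Rightarrow\text{SIS}.$$
For each concept $\alpha$, the problem *$\alpha$-existence* asks whether a given game has an $\alpha$-stable partition. The problem *$\alpha$-verification* asks whether a given partition is $\alpha$-stable. When coalitions can be compared in polynomial time, these problems lie in $\Sigma_2^p$ and coNP, respectively.

A *friendship graph* is an undirected graph on $N$. Adjacent agents are *friends*, and all other pairs are *enemies*. The *score* of $x$ in a coalition $S\ni x$ is the pair $(f,e)$ counting her friends and her enemies in $S$. A *rule* is a complete and transitive relation $\succcurlyeq$ on pairs of non-negative integers.

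A rule turns each friendship graph into a hedonic game, in which agents compare coalitions by their scores. We write $\mathcal C_\succcurlyeq$ for the resulting class of games. The rule is *efficient* if $(f,e)\succcurlyeq(f',e')$ can be decided in time polynomial in $f+e+f'+e'$.

## 3 Properties of Preferences

All polynomials below have non-negative integer coefficients. The first two properties say that friends are good and enemies are bad.

*Monotone.* $(f+1,e)\succ(f,e)\succ(f,e+1)$ for all $f,e$.

*Eventually monotone.* The first comparison always holds, and the second holds whenever $f\ge f_0$, for some constant $f_0$.

The weaker version accommodates fractional games with non-negative values. The next property limits what friends can compensate for.

*Wary.* There is a polynomial $p$ such that $(f,r)\succ(f+r,p(r))$ for all $r\ge1$ and $f\ge p(r)$.

Two further properties say that friends can compensate for something.

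*Tolerant.* $(f,1)\succ(0,0)$ for some $f$.

*Forgiving.* There is a polynomial $p$ such that $(p(r),1)\succ(r,0)$ for all $r\ge0$.

Tolerance is very weak. A tolerant agent may reject every coalition with two enemies, and may prefer a single friend to every coalition with one enemy.

Under a monotone rule that is not tolerant, the coalitions acceptable to all their members are the cliques, ranked by size. Such a rule has the same core as *aversion to enemies* in the sense of Dimitrov et al. [2006]. Their other domain, *appreciation of friends*, is the monotone rule with $(f+1,e')\succ(f,e)$ for all $f,e,e'$.

The last property says that the worth of a friend, measured in enemies, does not grow with the coalition.

*Diminishing returns.* If $(f,e)\succcurlyeq(f+1,e+K)$, then $(f',e')\succcurlyeq(f'+1,e'+K)$ for all $f'\ge f$ and $e'\ge e$.

## 4 Hardness Results

Our main result is the following dichotomy.

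**Theorem 1.** *Let $\succcurlyeq$ be monotone and wary.*

*(a) If $\succcurlyeq$ is not tolerant, every game in $\mathcal C_\succcurlyeq$ has a non-empty core.*

*(b) If $\succcurlyeq$ is tolerant, some game in $\mathcal C_\succcurlyeq$ has an empty core. If $\succcurlyeq$ is also efficient, then CR-, SCR- and SIS-existence for $\mathcal C_\succcurlyeq$ are $\Sigma_2^p$-complete.*

Part (a) follows from the argument of Dimitrov et al. The new statement is (b).

**Remark 1.** Neither hypothesis can be dropped. Appreciation of friends is monotone and tolerant, and it guarantees a non-empty core. The rule of Olsen [2012], with utility $f/(f+e)$ and utility $0$ for being alone, is wary (take $p(r)=3r$) and tolerant. Under this rule every maximal matching is in the core.

For forgiving rules we can weaken monotonicity and cover all five concepts.

**Theorem 2.** *Let $\succcurlyeq$ be efficient, eventually monotone, wary and forgiving. Then CR-, SCR-, SIS-, SNS- and SSNS-existence for $\mathcal C_\succcurlyeq$ are $\Sigma_2^p$-complete.*

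**Remark 2.** Whenever Theorem 1 or 2 gives $\Sigma_2^p$-completeness of $\alpha$-existence, $\alpha$-verification is coNP-complete. This is shown at the end of Appendix B.

Under diminishing returns, wariness need not be assumed.

**Theorem 3.** *A monotone rule with diminishing returns guarantees a non-empty core on all friendship graphs if and only if it is appreciation of friends or it is not tolerant. For every other efficient monotone rule with diminishing returns, CR-existence is $\Sigma_2^p$-complete.*

Now let each agent $x$ assign a value $v_x(y)$ to every other agent, with $v_x(x)=0$. Her utility for $S$ is $\sum_{y\in S}v_x(y)$ in an *additively separable* game. In a *fractional* game it is this sum divided by $|S|$. The game is *over $V$* if $v_x(y)\in V$ for all $x\ne y$, and *symmetric* if $v_x(y)=v_y(x)$ for all $x,y$.

**Theorem 4.** *Let $V\subseteq\mathbb Q$ be non-empty, and let $\alpha$ be any of the five concepts.*

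*(a) If $V$ contains a positive and a negative number, $\alpha$-existence is $\Sigma_2^p$-complete for additively separable games over $V$. Otherwise all these games have an $\alpha$-stable partition.*

*(b) If $|V|\ge2$ and $V$ contains a positive number, $\alpha$-existence is $\Sigma_2^p$-complete for fractional games over $V$. Otherwise all these games have an $\alpha$-stable partition.*

*In both parts, hardness holds for symmetric games.*

## 5 The Reduction

One construction proves Theorems 1(b) and 2. We describe it here and prove its correctness in Appendices A and B. Theorems 3 and 4 are derived in Appendix C.

We give agents outside options by attaching private cliques to them. This device comes from the supported players of Peters [2017] and Aziz et al. [2019]. The new difficulty is that we know almost nothing about how the rule trades friends against enemies. We therefore use gadgets that need only monotonicity and one tolerable enemy, and we make two comparisons under the rule to decide how the rest of the game is built.

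Fix a rule as in Theorem 1(b) or Theorem 2. By enlarging $p$, we may assume that one polynomial witnesses wariness and, where applicable, forgiveness. We may also assume that $p(1)\ge\max(f_0,1)$ and $(p(1),1)\succ(0,0)$. We use the following consequence of eventual monotonicity without further comment: a score with at least $p(1)$ friends is strictly better than every other score with no more friends and no fewer enemies. With wariness, it gives
$$(f,0)\succ(f',e')\quad\text{whenever } r\ge 1,\ f\ge p(r),\ f'\le f+r,\ e'\ge p(r).\tag{1}$$

**The formula.** Let $\varphi$ be a 3-CNF formula, with at least one clause, over disjoint variable sets $X$ and $Y$. An assignment $\beta$ to $X$ is *winning* if it has no extension that satisfies $\varphi$. Deciding whether a winning assignment exists is $\Sigma_2^p$-complete [Stockmeyer, 1976].

We form one *part* for each variable in $X$, whose two *options* are its literals. We also form one part for each clause, whose options are its at most three literal occurrences. Let $q$ be the number of parts. Two distinct options *clash* if they lie in the same part or carry complementary literals. A *selection* consists of one option from each part, with no two clashing. It *agrees* with $\beta$ if its options in the variable parts are true under $\beta$. Thus $\beta$ is winning exactly when no selection agrees with it.

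**The agents.** The construction uses integers $b,s,m,\mu$ and sets $L,P$, which we fix below. Every agent is a *principal* or a *helper*. A principal $x$ has a private set $H_x$ of $m_x$ helpers. Her *home* $\hat H_x=H_x\cup\{x\}$ is a clique, and helpers have no friends outside their home. The score $(m_x,0)$ is the *floor* of $x$.

The principals are arranged in overlapping sets called *tables*. Every principal is a *host* or a *guest*. A host belongs to exactly one table. The guests are:

- $b$ *copies* of each option;
- the members of $L$ and $P$;
- a pair of *pivots* $w_\ell,w'_\ell$ for each literal $\ell$ over $X$, and a pair $w_j,w'_j$ for $j=1,2$;
- for each pair of linked tables, a *link* of 11 further guests who belong to exactly these two tables.

The tables are as follows, where $\ell$ ranges over the literals over $X$ and $j\in\{1,2\}$.

| Table | Size | Guests other than links | Linked to |
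|---|---|---|---|
| $A_\ell$ | $s+6$ | $w_\ell,w'_\ell$, the copies of option $\ell$ of the variable part | $A_{\bar\ell},B_\ell$ |
| $B_\ell$ | $s+5$ | $w_\ell$ | $A_\ell$ |
| $M$ | see below | all copies, $L$, $P$ | $D$ |
| $D$ | $s+4$ | none | $M,T_1,T_2,Q_1,Q_2$ |
| $T_j$ | $s+3$ | $w_j,w'_j$ | $D,T_{3-j},Q_{3-j}$ |
| $Q_j$ | $s+2$ | $w_j$ | $D,T_{3-j},Q_{3-j}$ |

Each table is filled with hosts up to its stated size. For a selection $\sigma$, the *seating* $M_\sigma$ is $M$ without the copies of the options outside $\sigma$. We give $M$ as many hosts as make $s+5-qb$ of its members non-copies, so every seating has size $s+5$.

Let $R$ consist of $P$ and all copies. Two principals are friends if and only if they share a table, with three exceptions:

- the two pivots of a pair are enemies;
- copies of clashing options are enemies;
- every member of $L$ is an enemy of every member of $R$.

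Hosts have $s$ helpers, and guests other than pivots have $m$ helpers.

**The parameters.** Put
$$k_0=51q,\qquad g=3q(3k_0+5)+2p(k_0)+140q,$$
$$\mu=p(g)+g+1,\qquad m_0=p(\mu)+2\mu.$$
The first comparison decides whether pivots receive helpers.

- *Soft case:* $(2m_0,1)\succ(\mu,0)$. Put $m=2m_0$ and give each pivot $\mu$ helpers.
- *Rigid case:* otherwise. Put $m=m_0$ and give pivots no helpers.

The second comparison determines the shape of $M$.

- *Narrow case:* $(m+g,k_0)\preccurlyeq(m,0)$. Put $b=3k_0+5$, $s=m$ and $L=P=\varnothing$.
- *Wide case:* otherwise. Let $f^*$ be least with $(f^*,k_0)\succ(m,0)$, and let $k$ be greatest with $(f^*,k)\succ(m,0)$. Put $b=17$, $s=f^*+k-4$, $|L|=k$ and $|P|=k-17q$.

In the wide case $m<f^*\le m+g$. By wariness and the minimality of $f^*$,
$$(f^*,p(k_0))\preccurlyeq(f^*-1+k_0,p(k_0))\prec(f^*-1,k_0)\preccurlyeq(m,0).$$
So $k$ exists, and $k_0\le k<p(k_0)$. In all cases $s\ge m$, and all parameters are polynomially bounded in $q$. For an efficient rule, the graph can therefore be built in polynomial time.

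**How it works.** Floors force every coalition that contains hosts away from home to be almost exactly a table or a seating. Linked tables then exclude each other. The choice between $A_\ell$ and $A_{\bar\ell}$ encodes an assignment, and the tables $B_\ell$ make this choice strictly stable. A seating can form only if the assignment is not winning. In that event it breaks up $D$. Without $D$, the four tables $T_1,T_2,Q_1,Q_2$ have no stable arrangement.

## 6 Applications

**Additively separable games.** Woeginger [2013] proved that CR-existence is $\Sigma_2^p$-complete. Peters [2017] extended this to the strict core and to sparse symmetric games, using a specially chosen set of values. Ohta et al. [2017] obtained hardness for asymmetric games with the three values $\{-n,0,1\}$, where $n$ is the number of agents. Theorem 4 shows that any two fixed values of opposite sign suffice, even for symmetric games. Unlike those of Peters, our games are not sparse.

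The values $\{1,-n\}$ and $\{n,-1\}$ give the two domains of Dimitrov et al. Replacing $n$ by any positive constant, however large, thus turns guaranteed existence into $\Sigma_2^p$-completeness.

**Fractional games.** Aziz et al. [2019] proved the case $V=\{0,1\}$, $\alpha=\text{CR}$ of Theorem 4(b). Our proof also covers the other four concepts and every other non-trivial value set. This includes $V=\{1,1+\varepsilon\}$ for every rational $\varepsilon>0$, where all agents like each other almost equally.

**Nash product and geometric mean games.** Peters and Elkind [2015] observed that logarithms turn these games into additive and fractional ones. With positive rational values and $v_x(x)=1$, the resulting two-valued rules are efficient. So Theorem 4 carries over, with "positive" and "negative" replaced by "above 1" and "below 1".

**Benefits and costs.** Suppose the utility is $\gamma(f)-\delta(e)$, where $\gamma$ is concave, $\delta$ is convex, and both are strictly increasing and vanish at $0$. This rule is monotone, has diminishing returns, and is not appreciation of friends. By Theorem 3, it guarantees a non-empty core exactly when $\sup\gamma\le\delta(1)$.

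For example, take $f/(f+1)-ce$ with rational $c>0$. The core is always non-empty if $c\ge1$, and CR-existence is $\Sigma_2^p$-complete if $c<1$. These rules are not forgiving, so this example needs Theorem 1 rather than Theorem 2.

## 7 Conclusions

For monotone and wary rules, the willingness to accept one enemy is exactly what allows the core to be empty. For efficient rules, the same condition makes core existence complete for the second level of the polynomial hierarchy. In additively separable and fractional games, no non-trivial fixed set of rational values avoids this complexity.

Three questions remain. We have not classified the rules that are neither wary nor subject to diminishing returns. We do not know whether tolerance suffices for hardness of SNS- and SSNS-existence. Finally, median games with few values are not eventually monotone, so they need a separate analysis.

## A Proof of Theorem 1

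For part (a), note that $(f,e)\prec(f+1,1)\preccurlyeq(0,0)$ whenever $e\ge1$. Form a partition by repeatedly removing a maximum clique. A blocking coalition would have to be a clique. Its first member to be removed was placed in a clique at least as large, and so does not gain.

For part (b), we analyze the game of Section 5. The analysis applies equally to the rules of Theorem 2. We begin with four facts.

**(F1)** *There are at most $g$ guests. Every table has at most $s+g$ members and more than $\mu$ hosts.*

There are at most $3qb$ copies, at most $2p(k_0)$ members of $L\cup P$, and at most $103+37q$ pivots and link members. Moreover, $|M|\le s+5+2qb$ and $s-g>\mu$.

**(F2)** *A host is below her floor in every coalition that contains none of her helpers and at least $p(g)$ of her enemies.*

This follows from (F1) and from (1) with $f=s$ and $r=g$.

**(F3)** *In the rigid case the rule is monotone, $s=m$, and every score with at most $2m$ friends and at least one enemy is worse than $(m-1,0)$.*

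A forgiving rule has $(2m_0,1)\succ(p(\mu),1)\succ(\mu,0)$, so it leads to the soft case. The rigid case thus arises only under the hypotheses of Theorem 1. In it we have $(2m,1)\preccurlyeq(\mu,0)\prec(m-1,0)$. Since $m+g\le2m$, this also puts us in the narrow case.

**(F4)** *In a seating, or in a table other than $M$, every member is strictly above her floor.*

A pivot scores at least $(s+1,1)$. This exceeds her floor by the definition of the soft case, or by tolerance in the rigid case. In the wide case, the members of $L\cup R$ in a seating score $(f^*,k)\succ(m,0)$. All other members have at least $s+1$ friends and no enemies.

### The possible coalitions

**Lemma 1.** *Suppose a helper of $x$ scores at least $(m_x-1,0)$ in $S$. Then one of the following holds:*

*(i) $S=H_x$;*

*(ii) $S$ is $\hat H_x$ with one helper removed;*

*(iii) $S$ consists of $\hat H_x$ and fewer than $p(1)$ other agents, called outsiders.*

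*In (ii), $x$ is below her floor. In (iii), outsiders occur only in the soft case, and they score less than $(\mu-1,0)$.*

*Proof.* The helper has $m_x$ friends altogether, and at least $m_x-1$ of them must be in $S$. If exactly $m_x-1$ are, she has no enemies in $S$, which gives (i) or (ii). Otherwise $S\supseteq\hat H_x$. By (1) with $r=1$, she then has fewer than $p(1)$ enemies, and by (F3) she has none in the rigid case. An outsider has fewer than $p(1)<\mu-1$ friends in $S$. ∎

Call a coalition *feasible* if it consists of principals and each member scores at least her floor.

**Lemma 2.** *Every coalition of a core stable partition $\pi$ is a home, a set $H_x$, or feasible.*

*Proof.* The home $\hat H_x$ is the unique favorite coalition of each helper of $x$. It would block if $x$ were below her floor. So every principal scores at least her floor.

Let $H_x\neq\varnothing$. Since $H_x$ does not block, Lemma 1 applies to the coalition of some helper of $x$, and (ii) is excluded. Thus every helper set lies within one coalition. An outsider cannot be a helper, since non-empty helper sets have at least $\mu>p(1)$ members. She cannot be a principal either, since all floors in the soft case are at least $(\mu,0)$. So $H_x\in\pi$ or $\hat H_x\in\pi$. ∎

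**Lemma 3.** *Let $S$ be feasible. Then either $S$ is the home of a pivot without helpers, or $S$ is obtained by deleting at most five agents from a seating or from a table other than $M$.*

*Proof.* No two pivots are friends. So if $S$ consists of pivots, we are in the rigid case, and $S$ is a singleton by monotonicity.

Otherwise $S$ contains a host, because a guest with helpers needs at least $\mu>g$ friends. A host in $S$ has at least $s$ friends there, so $S$ contains at least $s+1-g>p(g)$ hosts of her table. By (F2), all hosts in $S$ belong to a single table $C$.

Every guest in $S$ who has helpers is a friend of one of these hosts, and so belongs to $C$. Pivots without helpers exist only in the rigid case. There, by (F3), the hosts have no enemy in $S$. Thus $S\subseteq C$ and $|S|\ge s+1$. This proves the lemma unless $C=M$.

Let $C=M$, and put $c=(b-5)/3$. We claim that each copy in $S$ has at most $c$ enemies among the copies in $S$.

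In the narrow case $c=k_0$. A copy with more than $k_0$ enemies scores less than $(m+g,k_0)\preccurlyeq(m,0)$, which is impossible.

In the wide case $c=4$. Put $U=M\setminus(L\cup R)$. Then
$$|U|=f^*+1-k,\qquad |R|\le k+34q,\qquad |S|\ge f^*+k-3.$$
Since $k\ge51q$, we have $|U|+|R|<|S|$. So $S$ contains a member of $L$. She has at most $f^*$ friends and exactly $|S\cap R|$ enemies in $S$. The choice of $k$ gives $(f^*,k+2)\prec(f^*,k+1)\preccurlyeq(m,0)$, and hence $|S\cap R|\le k+1$. It follows that
$$|S\cap L|\ge(f^*+k-3)-(f^*+1-k)-(k+1)=k-5.$$
Consider a copy in $S$ with five or more enemies among the copies in $S$. She has at least $k\ge k_0$ enemies in total, and at most $|U|+(k+1)-6=f^*-4$ friends. So she scores less than $(f^*-1,k_0)\preccurlyeq(m,0)$, which is impossible. This proves the claim.

Only $s+5-qb$ members of $M$ are not copies, so $S$ contains at least $qb-4$ copies. If two options of one part are represented in $S$, the claim bounds each option of that part by $c$ copies. The part then contributes at most $3c=b-5$ copies. Every part therefore contributes at most $b$, and a single part with two represented options would leave at most $qb-5$ copies in total.

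Hence each part has exactly one represented option, with at least $b-4>c$ copies in $S$. By the claim, no two of these options clash. They form a selection $\sigma$ with $S\subseteq M_\sigma$, and $|M_\sigma\setminus S|\le4$. ∎

In the second alternative of Lemma 3, we say that $S$ *opens* the table in question. A table is *open* in a partition if a feasible coalition of the partition opens it, and *closed* otherwise. A link has 11 members, and a coalition that opens either of its tables contains at least six of them. Therefore *linked tables are never both open*.

### Stable ⇒ Winning

Suppose that no assignment is winning, and that $\pi$ is core stable. By Lemmas 2 and 3, each principal is at home or in a coalition that opens one of her tables.

For each variable in $X$, choose a literal $\ell$ such that $A_\ell$ is closed, and let $\beta$ make the chosen literals true. Since $\beta$ is not winning, some selection $\sigma$ agrees with it.

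Suppose $M$ is closed. The members of the link between $M$ and $D$ score at most $(s+3,0)$ in $\pi$, and they score $(s+4,0)$ in $M_\sigma$. All other members of $M_\sigma$ are at home. By (F4), $M_\sigma$ blocks. So $M$ is open, and $D$ is closed.

Next suppose $T_j\in\pi$ for some $j$. Then $T_{3-j}$ and $Q_{3-j}$ are closed. The pivot $w_j$ scores $(s+1,1)$. Every other member of $Q_j$ is at home or in a subset of $Q_j\setminus\{w_j\}$, so she has at most $s$ friends in her coalition. In $Q_j$ everybody scores $(s+1,0)$. Hence $Q_j$ blocks.

So neither $T_1$ nor $T_2$ is a coalition of $\pi$. Each of $T_1,Q_1$ is linked to each of $T_2,Q_2$. Hence there is a $j$ for which both $T_j$ and $Q_j$ are closed. The pivots $w_j,w'_j$ are then at home, and they prefer $T_j$ by (F4). Every other member of $T_j$ is at home, in a subset of $Q_{3-j}$, or in a proper subset of $T_{3-j}$. She has at most $s+1$ friends there, and she scores $(s+2,0)$ in $T_j$. Hence $T_j$ blocks, a contradiction.

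### Winning ⇒ Stable

For an assignment $\beta$, define a partition $\pi_\beta$ as follows. It contains $D$, the table $A_\ell$ for each false literal $\ell$, and the table $B_\ell$ for each true literal $\ell$. These tables are pairwise disjoint. For each of their members $x$, the set $H_x$ is a coalition if it is non-empty. All other principals are at home.

In $\pi_\beta$, each helper of $x$ scores at least $(m_x-1,0)$. Each principal scores at least her floor, and strictly more if she sits at a table.

**Lemma 4.** *Let $\beta$ be winning. If every member of a coalition $S$ weakly prefers $S$ to her coalition in $\pi_\beta$, then $S\in\pi_\beta$.*

*Proof.* Suppose $S$ contains a helper of $x$. In Lemma 1, case (ii) would make $x$ worse off, and outsiders would be worse off too. So $S$ is $H_x$ or $\hat H_x$. If $S=H_x$, then $x$ is not at home in $\pi_\beta$, since otherwise her helpers would lose. If $S=\hat H_x$, then $x$ is at home in $\pi_\beta$, since otherwise she would lose. Either way $S\in\pi_\beta$.

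Now suppose $S$ contains no helper. Then $S$ is feasible. If it is the home of a pivot, it lies in $\pi_\beta$ as before. Otherwise it opens a table $C$, and it meets every link of $C$. There are five cases.

- If $C\in\pi_\beta$, a host in $S$ needs all her friends from $C$. So $S=C$.
- If $C$ is $T_j$ or $Q_j$, a member of its link with $D$ has at most $s+2$ friends in $S$. She scores $(s+3,0)$ in $\pi_\beta$, so she loses.
- If $C=B_\ell$ with $\ell$ false, a member of its link with $A_\ell$ has at most $s+4$ friends in $S$. She scores $(s+5,0)$ in $\pi_\beta$, so she loses.
- If $C=A_\ell$ with $\ell$ true, a member of its link with $A_{\bar\ell}$ needs $s+5$ friends. So $S=A_\ell$. But then $w_\ell$ falls from $(s+4,0)$ to $(s+4,1)$.
- If $C=M$, then $S$ is a seating $M_\sigma$ with at most five agents deleted. Since $\beta$ is winning, $\sigma$ contains a variable option $\ell$ that is false under $\beta$. Some copy of this option lies in $S$ and has at most $s+4$ friends there. She scores $(s+5,0)$ in $\pi_\beta$, so she loses.

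Only the first case is possible. ∎

Thus $\pi_\beta$ is in the strict core whenever $\beta$ is winning. If no assignment is winning, the core is empty. Since SCR implies SIS and SIS implies CR, all three existence problems are $\Sigma_2^p$-hard. Efficiency was used only for the running time, so any formula without a winning assignment gives an empty core for an arbitrary monotone, wary and tolerant rule. This proves Theorem 1. ∎

## B Proof of Theorem 2

A forgiving rule leads to the soft case, so every principal has at least $\mu$ helpers. By Appendix A, the core is empty if no assignment is winning. It remains to show that $\pi_\beta$ is SSNS-stable when $\beta$ is winning.

Suppose $\Delta$ reaches $\pi'$ from $\pi_\beta$, and no member of $\Delta$ is worse off. Call the members of $\Delta$ *deviators* and all other agents *passive*. Two passive agents are together in $\pi'$ exactly when they are together in $\pi_\beta$. We show that $\pi'=\pi_\beta$.

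The new coalition of a deviating helper of $x$ is described by Lemma 1. Its outsiders are worse off than in $\pi_\beta$, so they are passive. For the same reason, $x$ is passive in case (ii).

**Lemma 5.** *If all helpers of $x$ are passive, their coalition $S\in\pi'$ is $H_x$ or $\hat H_x$.*

*Proof.* All members of $S\setminus\hat H_x$ are deviators. None of them is a helper, because $H_x$ would supply too many outsiders for Lemma 1. So none of them has a helper of her own in $S$. By (F2), none is a host. They are therefore guests with at most $g<\mu$ friends in $S$, and would be below their floors. Hence $S\subseteq\hat H_x$. ∎

**Lemma 6.** *If a home belongs to $\pi_\beta$ but not to $\pi'$, all its helpers are passive. If a table belongs to $\pi_\beta$ but not to $\pi'$, all its hosts are passive.*

*Proof.* The first statement holds because a home is the unique favorite coalition of its helpers.

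For the second, let $C$ be such a table. Suppose a host $x\in C$ deviates, and put $S=\pi'(x)$. Among coalitions without her helpers, $C$ is her unique favorite. So $S$ contains a helper of $x$. Since $x$ is not passive, case (ii) of Lemma 1 does not occur for $x$, and so $S\supseteq H_x$.

As $x$ needs more than $s$ friends, $S$ contains another member $y$ of $C$. By Lemma 5, some helper of $x$ deviates. Hence $S$ has fewer than $p(1)$ members outside $\hat H_x$, and $y$ is passive.

This argument shows that every deviating host of $C$ ends up with a passive member of $C$. The passive members of $C$ stay together, so all hosts of $C$ lie in $S$. By (F1) there are more than $\mu>p(1)$ of them, a contradiction. ∎

By Lemma 6, a passive principal is accompanied in $\pi'$ by all her helpers if she was at home, and by all hosts of her table otherwise. This rules out case (ii) of Lemma 1, so no helper set is split.

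It also rules out outsiders in the coalition of a deviating helper. An outsider is passive, so she would bring along another entire helper set or all hosts of a table. Either would give too many outsiders. Together with Lemma 5, this shows that every coalition of $\pi'$ containing a helper is a helper set or a home.

Now let $S\in\pi'$ consist of principals. If they all deviate, then $S$ is a table of $\pi_\beta$ by Lemma 4. Otherwise $S$ contains a passive principal. She comes from a table $C\in\pi_\beta$, and $S$ contains all hosts of $C$. Any members of $S\setminus C$ are deviators. By (F2) they are not hosts, so they are guests with fewer than $g$ friends in $S$, which is impossible. Thus, in both cases, $S$ is a subset of a table of $\pi_\beta$ and contains all its hosts.

Finally, let $x$ belong to a table $C\in\pi_\beta$. She is not at home in $\pi'$: as a deviator she would lose by (F4), and as a passive agent she is with the hosts of $C$. So her coalition consists of principals. Since the tables of $\pi_\beta$ are disjoint, it is the coalition containing the hosts of $C$. Hence $C\in\pi'$. All principals outside these tables must be at home, so $\pi'=\pi_\beta$ and nobody gains. This proves Theorem 2. ∎

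For Remark 2, take $X=\varnothing$ and let $\beta$ be the empty assignment. If $\varphi$ is unsatisfiable, then $\pi_\beta$ is stable in every sense covered by the relevant theorem. If $\varphi$ is satisfiable, some seating blocks $\pi_\beta$: its link members rise from $(s+3,0)$ to $(s+4,0)$, and its other members gain by (F4). So verification is coNP-hard.

## C Class Properties

**Proof of Theorem 3.** Under appreciation of friends, the partition into connected components is in the core [Dimitrov et al., 2006]. Indeed, a blocking coalition must give each member all her friends. It is therefore a union of components, in which nobody gains.

Any other monotone rule has $(f_1,e_1)\succcurlyeq(f_1+1,e_1+K)$ for some $f_1,e_1$ and some $K\ge1$. Put $p(r)=(K+1)r+e_1+f_1+1$. For $f\ge p(r)$, monotonicity and $r$ applications of diminishing returns give
$$(f,r)\succcurlyeq(f,r+e_1)\succcurlyeq(f+r,\,r+e_1+rK)\succ(f+r,p(r)).$$
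So the rule is wary, and Theorem 1 applies. ∎

**Proof of Theorem 4.** If $V$ has no positive element, being alone is a favorite coalition of every agent in both models. The grand coalition is a favorite of every agent in additive games without negative values, and in fractional games with a single positive value. In each of these cases an SSNS-stable partition exists.

In the remaining cases, choose $a>a'$ in $V$ with $a>0$, and with $a'<0$ in the additive model. Give value $a$ to friends and $a'$ to enemies. The resulting games are symmetric and the rules are efficient. We check the other hypotheses of Theorem 2.

*Additively separable games.* The utility $af+a'e$ is monotone. We have $(f,r)\succ(f+r,t)$ once $t>(1+a/|a'|)r$, so the rule is wary. We have $(t,1)\succ(r,0)$ once $t>r+|a'|/a$, so it is forgiving.

*Fractional games.* Put $\kappa=a/(a-a')>0$. The utility is
$$\frac{af+a'e}{f+e+1}=a-(a-a')\,d(f,e),\qquad\text{where } d(f,e)=\frac{e+\kappa}{f+e+1}.$$
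The function $d$ strictly decreases in $f$, and it strictly increases in $e$ when $f+1>\kappa$. So the rule is eventually monotone. If $t>2r+\kappa$ and $f\ge t$, then
$$d(f+r,t)>\frac{2(r+\kappa)}{2(f+r+1)}=d(f,r),$$
so it is wary. Finally, $d(t,1)<d(r,0)$ once $t\ge(1+1/\kappa)(r+1)$, so it is forgiving. ∎
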